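# Voronoi Progressive Widening under Noise: Nearly Optimal Regret in Every Action Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voronoi progressive widening (VPW) grows a search tree by sampling new actions from the Voronoi cell of the action with the best value estimate. Its authors conjectured that it has guarantees like those of ordinary progressive widening. We prove a stronger guarantee at a belief node with stationary noisy returns and a nondegenerate optimal action. For every $\eta>0$, VPW with a polynomial exploration bonus and suitable parameters has regret $O(n^{1/2+\eta})$ with high probability, simultaneously for all $n$, in every action dimension $d$. Uniform widening has regret $\Omega(n^{d/(d+2)})$ however it is tuned. Nothing is assumed about the shapes of the cells. The obstacle is that cells shrink much faster than estimation errors, so the search keeps collapsing onto suboptimal actions. We show that the winner's curse within the collapsed clusters lets it recover.

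## I. Introduction

Online solvers for partially observable Markov decision processes (POMDPs) choose an action by simulating from the current belief. With continuous actions, they must also decide which actions to simulate. Progressive widening (PW) [2], [5] adds uniformly random actions at a slow rate. These actions have to cover the action space, so the convergence exponent deteriorates with its dimension.

Lim, Tomlin and Sunberg [1] replaced the uniform draw by a step of Voronoi optimistic optimization (VOO) [4]. The resulting rule, VPW, outperformed PW in their experiments. Their theorem concerns a different solver, VOWSS, which has fixed sample sizes and no bandit rule, and which inherits assumptions on the random cells from [4]. They left a guarantee for VPW itself open.

Consistency is not the main issue, since VPW still draws some actions uniformly. The question is whether the Voronoi draws improve the rate when their center is selected by noisy estimates.

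**Table I. Guarantees for the sampling rules discussed in this paper.**

| Method | Setting | Assumptions on cells | Guarantee |
|---|---|---|---|
| VOO [4] | Exact values | Yes | Optimization error bound |
| VOWSS [1] | Fixed sample sizes | Yes | Value error bound |
| PW | Noisy, anytime | Not applicable | Regret $\Omega(n^{d/(d+2)})$ (Proposition 1) |
| **VPW** | **Noisy, anytime** | **None** | **Regret $O(n^{1/2+\eta})$ (Theorem 1)** |

We make two contributions. First, we show that Voronoi search keeps pace with its noise level when its actions are sampled about equally often. Second, we show that the upper confidence bound (UCB) rule maintains this balance among the actions that matter. Together these results remove the action dimension from the regret exponent of VPW.

Sections II and III give the setting and earlier work. Section IV describes the algorithm and its failure mode. Section V states the results, and the Appendix proves them.

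## II. Preliminaries

*1) POMDP Formulation.* Fix a belief and a continuation policy, such as a rollout policy or a planner with a fixed budget. Let $Q(a)$ be the expected return from taking $a\in A$ and then following that policy. The state and observation spaces are arbitrary. Write $Q^\star=\max_AQ$, and call $\Delta(a)=Q^\star-Q(a)$ the *gap* of $a$. The regret $\mathrm{Reg}(n)$ is the sum of the gaps of the actions simulated in the first $n$ visits.

*2) Generative Models.* Each visit produces one return. When action $a_i$ is created, we attach to it a fresh i.i.d. stream of returns, whose law depends measurably on $a_i$ alone. Let $S_i(m)$ be the sum of its first $m$ returns minus $mQ(a_i)$.

*3) Conditions.* We assume the following throughout.

1. $A\subset\mathbb R^d$ is compact and convex, has nonempty interior, and carries the Euclidean metric.
2. Returns lie in $[0,1]$ and have variance at least $\sigma^2>0$.
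3. $Q$ attains its maximum at an interior point $a^\star$, near which it is $C^2$ with negative definite Hessian. Outside each neighborhood of $a^\star$, $\Delta$ is bounded away from zero.

Thus $Q$ may be multimodal and discontinuous away from $a^\star$. The variance bound can always be arranged by adding independent noise.

## III. Additional Related Work

Auger, Couëtoux and Teytaud [3] prove convergence rates for double progressive widening with a polynomial exploration bonus. Such bonuses are also used in [9], [12], and we adopt one here. The particle belief guarantees of [7] assume finitely many actions. Kong and Indelman [8] analyze a solver that uses Voronoi cells in the observation space. Liang et al. [17] avoid action optimization by sampling from a reference policy.

Resampling the best Voronoi cells goes back to Sambridge [13]. The closest analysis is that of Kim et al. [4], which uses exact values and assumes that cells shrink regularly and stay well shaped. Noisy search with nonadaptive proposals is analyzed in [14].

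Algorithms built on fixed partitions already attain essentially the exponent $1/2$ at a nondegenerate maximum [10], [11]. Shamir [6] proves a $\sqrt n$ regret lower bound for quadratics with Gaussian noise. What is new here is that VPW approaches this exponent, although it never waits for statistical evidence before refining a cell.

Two ideas in the proof have precedents. Arnold and Beyer [15] observed that overvaluing the incumbent can help a noisy evolution strategy. Our bound on total edge length follows the greedy Steiner tree bound of Imase and Waxman [16].

## IV. Voronoi Progressive Widening

### A. The Algorithm

**Algorithm 1: one visit of VPW.** The parameters are $k,\alpha,\omega,c,\eta$. The node has $N$ previous visits and actions $a_1,\dots,a_t$, with counts $N_i$ and empirical means $\hat Q_i$.

1. If $t=0$, draw $a_1$ uniformly from $A$ and simulate it.
2. Otherwise, if $t\le kN^\alpha$, draw and simulate $a_{t+1}$. With probability $\omega$ it is uniform on $A$. Otherwise it is uniform on the Voronoi cell in $A$ of the *leader*, the action with the largest $\hat Q_i$.
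3. Otherwise, simulate the action maximizing $\hat Q_i+c\sqrt{N^\eta/N_i}$.

Ties go to the smallest index. This is Algorithm 3 of [1], with the uniform cell sampling used in their theory and with $N^\eta$ in place of $\log N$.

### B. Collapse under Noise

Suppose $d=1$ and $Q$ increases through all the sampled actions. Only the rightmost action has a cell that reaches the optimum. If the errors keep favoring its left neighbor, new actions fall between old ones. The gap between the best two actions can then shrink geometrically, while the errors shrink only polynomially. A proof must therefore use the randomness of the errors as well as their size.

## V. Convergence Analysis

### A. Convergence Guarantees

**Theorem 1 (VPW Regret).** *Fix $k>0$, $\omega\in(0,1)$, $\eta\in(0,1/2]$ and*
$$0<\alpha\le\min\{\eta/60,\ (1-\omega)/20\}.$$
*For every $\xi\in(0,1)$ there is $c_0$ with the following property. For each $c\ge c_0$ there is $C$ such that, with probability at least $1-\xi$,*
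$$\mathrm{Reg}(n)\le Cn^{1/2+\eta}\qquad\text{for all }n.$$
*On the same event, the most recent leader has gap at most $Cn^{-1/2+\eta}$, and the average of the first $n$ returns is within $Cn^{-1/2+\eta}$ of $Q^\star$.*

The constants $c_0$ and $C$ depend on the problem, including $d$. The exponent and the admissible values of $\alpha$ do not. No parameter depends on $n$.

**Proposition 1 (PW Regret).** *There is $c'>0$ such that, for $\omega=1$, any other parameters and every $n$, we have $\mathrm{Reg}(n)\ge c'n^{d/(d+2)}$ with probability at least $1/2$.*

*Proof.* A uniform action has gap at most $x$ with probability $O(x^{d/2})$. Suppose $t$ actions are created in $n$ visits. With probability at least $3/4$, all have gap $\Omega(t^{-2/d})$. With probability at least $3/4$, half of them have gap $\Omega(1)$, and each is simulated at least once. The regret is then $\Omega(\max\{t,nt^{-2/d}\})=\Omega(n^{d/(d+2)})$. ∎

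### B. Balanced Search

We prove Theorem 1 through an intermediate process. At *stage* $t$ it has $t$ actions, selects a leader, and draws $a_{t+1}$ as in Algorithm 1.

The process is a *balanced search* with parameters $p\ge100$, $\Gamma\ge1$ and $t_0\ge2$ if it selects leaders as follows. Before stage $t_0$, the leader is any function of the history and the existing streams. For $t\ge t_0$, it maximizes the *score*
$$\hat Q_i(t)=Q(a_i)+S_i(N_i(t))/N_i(t),$$
where the counts satisfy
$$t^p/\Gamma\le N_i(t)\le\Gamma t^p,\qquad |N_i(t+1)-N_{i'}(t)|\le\Gamma t^{p-1}\quad\text{for all }i,i'.\tag{1}$$
The counts at stage $t$ may depend on the past action draws, on the streams of the first $t_0$ actions, and on the first $\Gamma t^p$ returns of the other existing actions. The noise level is $\delta_t=t^{-p/2}$.

**Theorem 2 (Balanced Search Inequality).** *For every $\xi>0$ there are $C$ and $t_2$, depending only on $\xi,\omega,p,\Gamma,t_0$ and the problem, such that with probability at least $1-\xi$ the leader at every stage $t\ge t_2$ has gap at most $Ct^{25}\delta_t$.*

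The proof has three main parts. First, almost all actions are near-copies of polylogarithmically many others. Second, the best score in a large cluster of copies exceeds their value by much more than the noise level. This keeps actions with ordinary errors from leading for a long time. Third, actions with unusually favorable errors are too rare to crowd the best actions as fast as the noise decreases. Consequently, once the noise is small, every possible leader has a cell that reaches substantially better actions.

## VI. Conclusion

At a node with stationary returns, VPW has the guarantee conjectured in [1], with a regret exponent that can be made arbitrarily close to $1/2$ in every dimension.

The theorem does not cover the logarithmic bonus, or the full VOMCPOW solver of [1], whose returns change as its subtrees grow. Both cases remain open. The constants in our proof are very large, so the result identifies a rate and is not a tuning guide.

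## Appendix: Mathematical Proofs

### A.1 Notation and Elementary Bounds

Constants $C$ may change from line to line, and $C_d$ depends only on $d$.

Put $\Delta_t=\min_{i\le t}\Delta(a_i)$ and $F_t=Q^\star-\Delta_t$. Let $\hat V_t$ be the leader's score. The *birth at stage $t$* is $a_{t+1}$. Its *size* is its distance to the nearest earlier action. For a Voronoi birth that action is the leader, which we call its *parent*. Let $r(z)$ be the current distance from action $z$ to its nearest neighbor.

Rescale $A$ so that $2\kappa I\preceq\nabla^2\Delta\preceq2I$ on a ball around $a^\star$, where $0<\kappa\le1$. On this ball,
$$\kappa|a-a^\star|^2\le\Delta(a)\le|a-a^\star|^2,\qquad|\nabla\Delta(a)|\le2|a-a^\star|.$$
For small $u$, the set $\Omega(u)=\{\Delta<u\}$ is an open convex subset of the ball.

**(G1)** Let $x\in\partial\Omega(u)$ have inward unit normal $\nu$. Strong convexity gives $|\nabla\Delta(x)|\ge2\sqrt{\kappa u}$. Hence, for $\rho\le\sqrt{\kappa u}$ and $v\in B(x+\rho\nu,\rho)$,
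$$\Delta(v)\le u+|v-x-\rho\nu|^2-\rho^2.$$
By convexity, a point $z$ of the ball with $\Delta(z)\ge u$ is within $(\Delta(z)-u)/(2\sqrt{\kappa u})$ of $\Omega(u)$.

**(G2)** Suppose $\Omega(u)$ contains no action. Let action $z$ be at distance $D$ from it, and let $\nu$ be the inward normal at the nearest boundary point. If $\tau\le\sqrt{\kappa u}/2$ and $r(z)^2\ge D^2+4\tau D$, then $z+\tau\nu$ lies in the cell of $z$.

To see this, put $z=0$. An action $y$ closer than $z$ to $\tau\nu$ satisfies $|y|^2<2\tau\langle y,\nu\rangle$. By (G1), it lies outside the open ball $B((D+2\tau)\nu,2\tau)$. Therefore $|y|^2+D^2+4\tau D\ge4\tau\langle y,\nu\rangle>2|y|^2$, which contradicts $|y|\ge r(z)$.

**(G3)** Let $y$ be uniform on a convex body $K$ of diameter $\ell$. Its projection on a diameter has density at most $d/\ell$, by the volume formula for a cone. So $\mathbb P(|y-v|\le x)\le2dx/\ell$ for every $v$, and
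$$\mathbb E\big[|y-v|^{-1/4};\,|y-v|<x\big]\le C_dx^{3/4}/\ell,\qquad\mathbb E|y-v|^{-1/4}\le C_d\ell^{-1/4}.$$
If $v\in K$, contracting $K$ toward $v$ gives $\mathbb P(|y-v|\le x)\ge\min\{1,x/\ell\}^d$.

**(G4)** At most $C\log(2+1/R)$ Voronoi births have a parent in $B(a^\star,R)$ and land outside $B(a^\star,2R)$. Indeed, such a birth $y$ is at least $|y-a^\star|/2$ from all earlier actions, so each dyadic shell holds at most $C_d$ of them.

**(P1)** Suppose adaptively selected trials each succeed with conditional probability at least $\pi$. With probability at least $1-e^{-x}$, at all times
$$\#\text{trials}\le(2/\pi)(\#\text{successes}+x).$$
This holds because $\exp(\frac\pi2\#\text{trials}-\#\text{successes})$ is a supermartingale.

**(P2)** *Epoch $j$* consists of the stages $2^{j-1}<t\le2^j$. An action is *$x$-bright* in epoch $j$ if
$$S_i(m)/m\ge x2^{-(j-1)p/2}\quad\text{for all }m\in[m_0,m_1],$$
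where $m_0=\lceil2^{(j-1)p}/\Gamma\rceil$ and $m_1=\Gamma2^{jp}$. Its score then exceeds its value by at least $x\delta_t$ throughout the epoch.

For $x\ge1$, a newborn action is $x$-bright with conditional probability at least $e^{-Cx^2}-C2^{-jp/2}$. To prove this, apply the Berry–Esseen theorem to the event $S_i(m_0)\ge Cx\sqrt{m_0}$. By Kolmogorov's inequality, the later increments stay above $-\sqrt{m_1}$ with probability at least $3/4$.

### A.2 Proof of Theorem 2

Fix a large power of two $T$, put $L=\log T$, and stop the search at stage $T$. *Typically* means outside an event of probability $CL^{-3}$. We work on the intersection of the typical events as they are introduced. In Steps 1–3, each action's entire stream is revealed just after its position.

#### Step 1: Shots and Records

By Hoeffding's inequality, typically $|S_i(m')-S_i(m)|\le C\sqrt{(m'-m)L}$ for all $i\le T$ and $0\le m<m'\le\Gamma T^p$. With (1), this gives, for $t_0\le t\le t'\le2t$,
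$$|\hat Q_i(t)-Q(a_i)|\le C\sqrt L\,\delta_t,\qquad|\hat Q_i(t')-\hat Q_i(t)|\le C\sqrt{L(t'-t)/t}\;\delta_t.\tag{2}$$
In particular, the leader has gap at most $\Delta_t+C\sqrt L\,\delta_t$.

Let $t_1=\lceil L^{C_1}\rceil$. Choose $C_1\ge10$ so large that, from stage $t_1$ on, the error term in (P2) is negligible for the values $x=O(\sqrt{\log L})$ used in Step 2. Typically, every $\lceil L^2\rceil$ consecutive stages contain at least $(1-\omega)L^2/2$ Voronoi births. The uniform births typically ensure
$$\Delta_t\le(L^2/t)^{2/d}\qquad(t\ge t_1).\tag{3}$$

For $t\ge t_1$, put $\rho_t=\sqrt{\kappa\Delta_t}$ and $U_t=B(a^\star,4\sqrt{\Delta_t/\kappa})$. Call an action $z$ *exposed* if $D=\operatorname{dist}(z,\Omega(\Delta_t))$ satisfies
$$D\le\rho_t/8,\qquad r(z)^2\ge D^2+2\rho_tD.$$
The truly best action is exposed. A *shot* is a birth in $U_t$ that is either uniform or has an exposed parent.

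By (G2), an exposed action's cell contains $v=z+\rho_t\nu/2$. By (G1), points within $\rho_t/8$ of $v$ have gap at most $(1-7\kappa/16)\Delta_t$. Thus (G3) gives
$$\mathbb P\big(\Delta_{t+1}\le(1-7\kappa/16)\Delta_t\ \big|\ \text{past, shot}\big)\ge(\kappa/64)^d.\tag{4}$$
By (P1), typically at most $CL$ shots occur while $\Delta_t\ge\delta_T$.

Call the birth at stage $t\ge t_1$:

- *$x$-promising* if $Q(a_{t+1})\ge\hat V_t-x\delta_t$;
- *strong* if $\hat Q_{t+1}(t+1)\ge\hat V_t+\delta_t$;
- a *record* if $L^{0.6}\delta_t/4\le\Delta(a_{t+1})<\Delta_t$.

By (P2), for the values of $x$ used below, an $x$-promising birth is strong with conditional probability at least $e^{-Cx^2}$.

**Lemma 1.** *After a strong record at stage $t$, the next birth in $U_{t+1}$ is a shot. Distinct strong records give distinct shots.*

*Proof.* Until that birth, the record remains the best action. For $\lceil L^2\rceil$ stages it outscores all older actions, by (2). It also outscores newborns outside $U_{t+1}$, whose gaps are at least $16\Delta_{t+1}$. So it leads throughout this period. By (G4), only $CL$ of its children can miss $U_{t+1}$, so the birth occurs within the period. Distinctness holds because the next record itself lies in $U_{t+1}$. ∎

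By (P1), the number of $x$-promising records is therefore typically at most $CLe^{Cx^2}$.

#### Step 2: Cluster Bound

Call a uniform birth at stage $t\ge t_1$ *live* if it is within $(L^3/t)^{1/d}$ of $a^\star$. By (2) and (3), the other uniform births at these stages never lead and are never best.

Put $r_0=T^{-p}$. The *founders* are the first $t_1$ actions, the live uniform births, and the Voronoi births of size at least $r_0$. The remaining Voronoi births are *clones*. Each founder starts a *cluster*, and each clone joins its parent's cluster.

**Lemma 2.** *Typically there are at most $L^C$ founders, and the sizes of all clones sum to at most $L^Cr_0$.*

*Proof.* Call an action *exceptional* if $S_i(m)\ge3\sqrt{m\log L}$ for some $1\le m\le\Gamma T^p$. The maximal form of Hoeffding's inequality, applied on dyadic ranges, bounds the conditional probability of this by $L^{-3}$. Any other action's score exceeds its value by at most $x_0\delta_t$, where $x_0=3\sqrt{\Gamma\log L}$.

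We first show that typically at most $L^C$ non-exceptional actions ever lead. Divide the stages after $t_1$ into $O(L^4)$ blocks of the form $[s,s(1+L^{-3})]$. Within a block, scores move by $o(\delta_t)$.

Suppose a non-exceptional action leads at stage $t$ and $\Delta_t>L^{0.6}\delta_t$. Then $\hat V_t\le F_t+x_0\delta_t$. The best action was either already best at the start of the block, or was born in the block as an $(x_0+1)$-promising record. By Step 1, $F_t$ takes at most $L^C$ values at such stages.

For epoch $j$, divide the possible values of $Q$ into bands of width $2^{-jp/2}$. A non-exceptional leader is within $C\sqrt L\,\delta_t$ of one of these $L^C$ values, or within $CL^{0.6}\delta_t$ of $Q^\star$. So it lies in one of $L^C$ bands.

By (P2) and a union bound over all bands and epochs, typically the first $L^C$ actions of any band, if there are that many, include one that is $(x_0+2)$-bright in that epoch. No later non-exceptional member of the band can lead in that epoch. This proves the claim.

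The expected number of live uniform births is $O(L^4)$. Call a leader a *root* unless it is an exceptional Voronoi birth. We have shown that typically there are at most $N_0=L^C$ roots. Stop the search if this number is exceeded.

Let $Y$ be the sum of $\min\{\text{size},r_0\}$ over all Voronoi births, and let $X$ be the same sum over the exceptional ones. Join each exceptional Voronoi birth of size below $r_0$ to its parent. The leaders then lie on at most $N_0+X/r_0$ trees of total length at most $X$. They can therefore be covered by $C(N_0+X/\min\{\rho,r_0\})$ balls of radius $\rho$.

Voronoi births with size in $(\rho,2\rho]$ are $\rho$-separated and lie within $2\rho$ of a leader. They contribute at most $C(N_0r_0+X)$ to $Y$. There are $O(L)$ dyadic scales above $r_0/T$, and all smaller births together contribute at most $r_0$. Hence
$$Y\le CL(N_0r_0+X),\qquad\mathbb EX\le L^{-3}\,\mathbb EY.$$
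It follows that $\mathbb EY\le CLN_0r_0$. Markov's inequality finishes the proof. ∎

Thus $Q$ varies by at most $\delta_T$ on each cluster near $a^\star$. Being a founder is decided before the action's stream is revealed. A union bound over the first $L^C$ founders therefore gives typically, with $\Lambda=C\sqrt{\log L}$ and $t\ge t_1$,
$$|\hat Q_i(t)-Q(a_i)|\le\Lambda\delta_t\ \text{ for every founder},\qquad\hat V_t\ge F_t-2\Lambda\delta_t.\tag{5}$$
The second inequality uses the founder of the best action's cluster.

#### Step 3: Reset Bound

Put $\beta=\kappa/5$. Fix a *level* $u\in[T^{25}\delta_T,T^{-1/d}]$, and put $\bar\rho=\sqrt{\kappa u/2}$. Steps 3 and 4 concern only stages with $\Delta_t\ge(1-\beta)u$.

An action is *outer* if its gap is at least $(1+\beta)u$. It is *lucky* in epoch $j$ if $\max_{m\le\Gamma2^{jp}}S_i(m)>\lambda2^{jp/2}$. The constant $\lambda$ is chosen in Step 4, independently of the constants in this step.

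For the analysis, we permanently *mark* actions as follows.

- The first $t_0$ actions, all uniform births and all outer births are marked.
- Other actions are tested at birth and at the start of every epoch. They are marked if lucky in the current epoch.
- A *reset* is a Voronoi birth whose parent $z$ is unmarked and whose size is at most $3r(z)$, with $r(z)$ measured before the birth. At a reset, all actions are marked, including the newborn.

An unmarked action's score exceeds its value by at most $H\delta_t$, where $H=\lambda\Gamma2^{p/2}$. For large $T$ we have $H\le\Lambda$.

**Lemma 3.** *Typically there are at most $CL/\sqrt{\log L}$ resets.*

*Proof.* Resets require $\Delta_t<(1+\beta)u$. Call such a stage *early* if $\delta_t>uL^{-0.6}$, and *late* otherwise.

**Step 3-i: Early resets.** Divide the gaps below $(1+\beta)u$ into $O(L^{0.6})$ bands of width $uL^{-0.6}$. Ignore a constant number of initial epochs. By (P2), typically the first $\lceil L^{0.1}\rceil$ actions of each band include an $(H+2)$-bright action for every remaining epoch. Later members of the band cannot lead at an early stage while unmarked. Each action is the parent of at most one reset, so there are $O(L^{0.7})$ early resets.

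**Step 3-ii: Rare late events.** The late stages form an interval and satisfy $t\ge T^{2/(pd)}$. Their leaders have gap at most $2u$.

A shot that succeeds in the sense of (4) ends this interval. By (P1), typically there are $O(\log L)$ late shots. By Lemma 1 and (P1) again, typically $O(\log L)$ late births are both $(H+1)$-promising and better than all earlier actions.

For a leader $z$, put $r'=\min\{r(z),\bar\rho\}$. Let $\nu$ be the inward normal of $\Omega(\Delta(z))$ at $z$. The ball $B(z+r'\nu/4,r'/8)$ lies in the cell of $z$. By (G1), conditional on a Voronoi birth of size at most $3r'$,
$$Q(a_{t+1})\ge Q(z)+\bar\rho r'/8\quad\text{with probability at least }24^{-d}.\tag{6}$$

Put $g_t=L^{0.1}\delta_t/\sqrt u$, which is less than $\bar\rho$. Call a Voronoi birth *wide* if $r(z)>g_t$ and its size is at most $3r'$. Its parent is a founder, because $g_t>r_0$. By (5), the event in (6) then produces a promising new best action. So typically there are $O(\log L)$ wide births at late stages.

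Resets with $g_t<r(z)\le\bar\rho$ are wide. Those with $r(z)>\bar\rho$ have $\bar\rho$-separated parents within $C\sqrt u$ of $a^\star$, so there are $O(1)$ of them.

It remains to count the *crowded* resets, those with $r(z)\le g_t$. Call one *fruitful* if its birth is $H$-promising and strong. By (6) and (P2), this has conditional probability bounded below by a constant. By (P1), it suffices to count fruitful resets.

Divide the late stages into *spells*. A spell starting at stage $s$ ends at the first stage $t$ at which $t\ge sL^{0.1/p}$, or at which the birth is a shot, a wide birth, or an $(H+1)$-promising new best action. There are $O(L/\log L)$ spells. We discard the last stage of each spell and show that the rest contains $O(\Lambda)$ fruitful resets.

**Step 3-iii: Two further typical events.** Put $W=\lceil\exp(L^{0.9})\rceil$ and $\iota=L^{-C_2}$, with $C_2$ large. By (2), over $W^2+1$ late stages every score moves by less than $\iota\delta_t$. Typically:

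**(a)** No founder born at a late stage $t$ has its first score within $4\iota\delta_t$ of $\hat V_t$.

**(b)** For every epoch with $2^j\ge T^{2/(pd)}$, every $W$ consecutive late stages include a Voronoi birth that is $L^{0.4}$-bright in that epoch.

For (a), condition (1) and the increment bound of Step 1 put the first score within $\iota\delta_t$ of the average of the newborn's first $N_1(t)$ returns. That count is known before the birth. Berry–Esseen bounds the probability for one founder by $C\iota$, and there are at most $L^C$ founders. For (b), each stage succeeds with conditional probability at least $e^{-CL^{0.8}}$, by (P2).

**Step 3-iv: The start of a spell's fruitful resets.** Let $t^*$ be the first fruitful reset of a spell. Consider the part of the spell in the window $[t^*,t^*+W^2]$. Between successive fruitful resets in this window, $\hat V$ rises by at least $\delta_{t^*}/2$. At the last one, say $t'$, the leader is unmarked, so
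$$\hat V_{t'}\le F_{t'}+H\delta_{t'}.$$
We must have $F_{t'}=F_{t^*}$. Otherwise the best action at $t'$ was born in the window, and it was $(H+1)$-promising because scores have barely moved. That birth would have ended the spell.

By (5), $F_{t^*}\le\hat V_{t^*}+2\Lambda\delta_{t^*}$. So the window contains $O(\Lambda)$ fruitful resets.

**Step 3-v: The winner's curse closes the spell.** Suppose the spell outlasts the window. Write $\delta=\delta_s$ and $g=g_s$, where $s$ is its first stage. We show that it has no crowded reset after the window.

Call $t^*$ a *takeover*, and also every stage $t$ of the window whose birth is a founder with first score above $\hat V_t$. There are at most $L^C$ takeovers. So some takeover $t^\circ$ is followed by $W$ stages of the window with no takeover.

Let $y=a_{t^\circ+1}$. By (5), or because $y$ is $H$-promising, $Q(y)\ge\hat V_{t^\circ}-\Lambda\delta$. All older actions therefore have value at most $Q(y)+3\Lambda\delta$.

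During these $W$ stages, $y$ outscores all older actions, either by (a) or because it is strong. By (a), newly born founders do not lead either. By induction, all leaders in these stages belong to the cluster of $y$.

The bright births supplied by (b) cannot be founders, by (5). They are thus clones in that cluster. Since $\delta_t\ge L^{-0.05}\delta$ in the spell, every stage $t>t^\circ+W$ of the spell satisfies
$$\hat V_t\ge V^\circ:=Q(y)+L^{0.3}\delta.\tag{7}$$

Call an action *high* if its value is at least $V^\circ-2\Lambda\delta$. Up to the end of the spell, every parent either is high or has value at most $Q(y)+4\Lambda\delta$. The second alternative holds if its founder was born no later than $y$. Otherwise its founder must have led after stage $t^\circ+W$, and (5) and (7) show that the parent is high.

Suppose a crowded reset occurs after the window. By (7), its parent is high, and it has a neighbor within $g$. Consider the earliest birth that creates a pair of actions within $g$ of each other, at least one of them high. This birth occurs in the spell and lands in $U_t$. It is not uniform, since it would then be a shot.

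Its size is at most $g$, so its parent $z$ is within $2g$ of a high action. Gradients there are $O(\sqrt u)$, so
$$Q(z)\ge V^\circ-CL^{0.1}\delta>Q(y)+4\Lambda\delta.$$
Hence $z$ is high. By the choice of the birth, $r(z)>g$ just before it. The birth is therefore wide and would have ended the spell, a contradiction.

Each spell thus has $O(\Lambda)$ fruitful resets. The total is $O(\Lambda L/\log L)$, as required. ∎

#### Step 4: Spacing Bound

Let $D(a)=\operatorname{dist}(a,\Omega(\min\{u,\Delta_t\}))$. This function is 1-Lipschitz in $a$ and nondecreasing in time. Outer actions have $D\ge\sqrt u/C$.

**Lemma 4.** *Typically, while $\Delta_t\ge(1-\beta)u$ and $t\ge t_0$, every action satisfies*
$$r(z)+D(z)\ge T^{-12}\sqrt u/C.$$

*Proof.* Fix a large constant $b\ge32d$. For a marked action $z$, let $q(z)$ be the smaller of $r(z)$ and one third of the distance to the nearest other marked action. Let $h(z)$ be the smallest value taken by $\max\{q(z),bD(z)\}$ since $z$ was marked. Define
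$$\psi_z(v,\rho)=\rho^{-d-1/2}(\rho+h(z))^{-3/4}\Big(1-\frac{|v-z|}{8\rho}\Big)_+,$$
$$\Psi=\int_0^\infty\!\!\int_{\mathbb R^d}\max_{z\text{ marked}}\psi_z(v,\rho)\,dv\,d\rho.$$
The potential $\Psi$ is nondecreasing. The integral of one $\psi_z$ is a constant, depending only on $d$, times $h(z)^{-1/4}$. Thus lowering $h(z)$ raises $\Psi$ by at most $C_d$ times the increase in $h(z)^{-1/4}$.

**Step 4-i: An invariant.** Every unmarked $y$ has a marked action within $3r(y)$.

To check this, consider a Voronoi birth $y$ of size $s$ that is not a reset. Either its parent $z$ is marked, or there is a marked action within $3r(z)<s$ of $z$. In both cases a marked action $z'$ lies within $s$ of $z$ and within $2s$ of $y$. Any older action $a$ has $|a-y|\ge s$, so $|a-z'|\le3|a-y|$. This preserves the invariant. Uniform births and resets preserve it trivially.

The birth also leaves $q(a)$ unchanged for every marked $a\ne z$. If $a\ne z'$, then already $q(a)\le|a-z'|/3\le|a-y|$. If $a=z'$, then already $q(a)\le|a-z|\le s$.

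**Step 4-ii: Packing.** Suppose actions $y$ have scales $s_y$ with $|y-y'|\ge\min\{s_y,s_{y'}\}$, and marked actions $z_y$ within $3s_y$. The sets $B(y,s_y/4)\times[s_y,2s_y]$ are disjoint. Integrating $\psi_{z_y}$ over them gives
$$\sum_ys_y^{1/2}\big(s_y+h(z_y)\big)^{-3/4}\le C_d\Psi.\tag{8}$$
Both birth sizes and current nearest-neighbor distances are admissible scales.

For unmarked $y$, put $w(y)=r(y)^{1/2}(r(y)+D(y))^{-3/4}$. The marked action $z_y$ supplied by the invariant satisfies
$$h(z_y)\le3b\,(r(y)+D(y)).\tag{9}$$
So (8) bounds by $C_{d,b}\Psi$ both the sum of the current weights of unmarked actions and the sum of the weights at birth of non-reset Voronoi births.

**Step 4-iii: Marking $y$ costs at most $C_{d,b}\,w(y)$.** Write $r=r(y)$. On marking $y$, we have $h(y)\ge(r+D(y))/4$ and $h(z_y)\le h(y)+3br$. Comparing the two factors of $\psi_y$ and $\psi_{z_y}$ gives
$$\int(\psi_y-\psi_{z_y})_+\,dv\le C_{d,b}\,\rho^{-1/2}h(y)^{-3/4}\min\{1,r/\rho\}.$$
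The integral over $\rho$ is at most $C_{d,b}\,w(y)$.

Marking $y$ may also lower $q(a)$ to $|a-y|/3$ for other marked actions $a$. Each such $a$ is closer to $y$ than to any other marked action. Their directions from $y$ differ by more than $60^\circ$, so there are at most $3^d$ of them.

Since $z_y$ is within $3r$ of $y$, each $q(a)$ falls by at most $3r$. Also $\max\{|a-y|/3,bD(a)\}\ge(r+D(y))/7$. Hence $h(a)^{-1/4}$ rises by at most $Cr(r+D(y))^{-5/4}\le Cw(y)$, with an absolute constant.

**Step 4-iv: Births.** Put $\Sigma=CT^{1/4}u^{-1/8}$. Marking an outer Voronoi birth costs at most $\Sigma$. Adding and marking a uniform birth of size $s$ costs at most $C_ds^{-1/4}$, by the same bound of $3^d$ on the affected actions. Since $\mathbb P(s\le x)\le CTx$, its expected cost is at most $\Sigma$.

Now consider a Voronoi birth of size $s$ from a marked parent $z$, and write $q=q(z)$. Before the newborn is marked, only $h(z)$ can change. It changes only if $bD(z)<q$ and $s<q$, and the cost is then at most $C_ds^{-1/4}$. Assume $bD(z)<q$ and put $\tau=bq/8$.

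If $\tau>\bar\rho/2$, the cell contains a segment of length $r(z)/2\ge\sqrt u/C$. By (G3), the expected cost is at most $\Sigma$.

Otherwise $D(z)^2+4\tau D(z)\le q^2$. By (G2), the cell contains a segment of length $\tau$ starting at $z$. Conditional on $s\le\tau$, (G3) bounds the expected cost by
$$C_dq^{3/4}/\tau\le C_db^{-3/4}\tau^{-1/4}.$$
Under the same conditioning, $s\ge\tau/(4d)\ge h(z)$ with probability at least $1/2$. The expected cost is therefore at most
$$C_db^{-3/4}\;\mathbb E\big[s^{1/2}(s+h(z))^{-3/4}\big].\tag{10}$$

At a reset, first mark all old actions, then add the newborn, then mark it. By Steps 4-ii and 4-iii, each of the two marking operations multiplies $\Psi$ by at most a constant. Conditional on the reset, the newborn is uniform on a convex set of diameter at least $r(z)/2$. If adding it can change $h(z)$, then $h(z)\le r(z)$, and the expected cost is at most $Cr(z)^{-1/4}\le C\Psi$. So a reset multiplies $\Psi$ by at most a constant $C_3\ge1$ in conditional expectation.

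**Step 4-v: Summation.** In this step we reveal the streams of the first $t_0$ actions completely, and the other streams only up to $\Gamma2^{jp}$ in epoch $j$. This determines the leaders. When the leader is unmarked, we reveal whether the birth is a reset before revealing its position.

An action undergoing a luck test is either new or was not lucky in the previous epoch. The maximal Hoeffding inequality bounds its conditional probability of being marked by $\epsilon=\exp(-\lambda^2/(2\Gamma))$.

Cut the process into segments at resets and just before each epoch's tests. Put $\Psi^+=\Psi+3(T-t)\Sigma$, which absorbs the costs bounded by $\Sigma$. Summing the remaining conditional costs over a segment, and using (8)–(10), gives
$$\mathbb E[\Psi^+_{\rm end}\mid\text{start}]\le\Psi^+_{\rm start}+\big(C_db^{-3/4}+C_{d,b}\,\epsilon\big)\,\mathbb E[\Psi_{\rm end}\mid\text{start}].$$
These expectations are finite. Indeed, $\Psi$ is at most $Ct$ times the minimum distance between actions raised to the power $-1/4$, which has finite mean by (G3) and induction. The same argument gives $\mathbb E\Psi\le C$ at stage $t_0$.

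Choose $b$, and then $\lambda$, so that the bracket is at most $1/2$. Each segment then at most doubles $\Psi^+$ in conditional expectation. Hence
$$\Psi^+\,2^{-\#\text{segments}}\,C_3^{-\#\text{resets}}$$
is a supermartingale along the segments, with initial mean at most $CT^{5/4}u^{-1/8}$.

There are at most $\log_2T+2+\#\text{resets}$ segments. By Lemma 3, typically there are $o(L)$ resets. Markov's inequality, with failure probability $T^{-1/2}$, gives
$$\Psi\le T^{5/4+1+1/2+o(1)}u^{-1/8}\le T^3u^{-1/8}.$$
Thus every marked action has $h\ge T^{-12}\sqrt u/C$. The lemma follows from $h\le\max\{r,bD\}$ for marked actions, and from (9) for unmarked ones. ∎

#### Step 5: Combining the Bounds

Consider the stages $t\in[T/2,T]$ with $(1-\beta)u\le\Delta_t<u$. They are late. By (2), (G1) and $u\ge T^{25}\delta_T$, their leaders satisfy
$$D(z)\le C\sqrt L\,\delta_T/\sqrt u\le C\sqrt L\,T^{-25}\sqrt u.$$
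Lemma 4 then gives $r(z)^2\ge T^{-24}u/C$. So every such leader is exposed.

Each Voronoi birth at these stages is either a shot or lands outside $U_t$. There are $O(\log L)$ of the first kind by Step 3-ii, and $O(L)$ of the second by (G4). By Step 1, there are therefore at most $L^2+1$ such stages.

Apply this to the $O(L)$ powers of $1-\beta$ in $[T^{25}\delta_T,T^{-1/d}]$. By (3), these levels cover every stage in $[T/2,T]$ with $\Delta_t\ge T^{25}\delta_T$. With probability at least $1-CL^{-2}$ there are only $O(L^3)<T/2$ such stages, so $\Delta_T<T^{25}\delta_T$.

The failure probabilities are summable over powers of two. Monotonicity of $\Delta_t$ and (2) extend the bound to the leaders at all large stages. This proves Theorem 2. ∎

### A.3 Proof of Theorem 1

Put $p=1/\alpha-1\ge119$ and $B_s=cs^{\eta/2}$. Let $n_t$ be the number of visits completed when action $t+1$ is created. For large $t$,
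$$n_t=\lceil(t/k)^{p+1}\rceil,\qquad P_t:=n_{t+1}-n_t=(1+o(1))\,\frac{n_t}{\alpha t}.$$
Stage $t$ comprises visits $n_{t-1}+1,\dots,n_t$. Until the final step, all constants are independent of $c$.

For a suitable $C_0$, Hoeffding's inequality gives, with probability at least $1-\xi/3$,
$$|S_i(m)|\le\sqrt{m\log(C_0im)}\quad\text{for all }i,m.\tag{11}$$
Put $E_t=\sqrt{\log(C_0tn_t)}$, $\epsilon_t=t^{-2}$ and $\ell_t=\sqrt c\,t^{26}\delta_t$. Fix a large constant $t_*$. Since $\eta/(2\alpha)\ge30$, all large $c$ satisfy, for every $t\ge t_*$,
$$E_t\le\epsilon_tB_{n_{t-1}},\qquad\ell_t\le\epsilon_tB_{n_{t-1}}/\sqrt{n_t},\qquad2E_t\sqrt{t/n_t}\le\ell_t/8.\tag{12}$$

Call an action *close* at stage $t$ if its gap is at most $\ell_t$. Note that $\ell_t$ is decreasing. The inductive hypothesis is:
$$\text{at least }(1-\omega)t/2\text{ actions are close, and }\Delta_t\le\ell_t/4.\tag{13}$$

#### Step 1: Allocation Bound

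Assume (11) for the existing actions, and (13) from $t_*$ up to the current stage. Define
$$\varphi_{i,t}(m)=\big(m^{-1/2}+\Delta(a_i)/B_{n_t}\big)^{-2},$$
and let $\mu_t$ solve $\sum_{i\le t}\varphi_{i,t}(\mu_t)=n_t$.

Each $\varphi_{i,t}$ is increasing and 1-Lipschitz. For a close action and $m\le n_t$, (12) gives $(1-2\epsilon_t)m\le\varphi_{i,t}(m)\le m$ and $\varphi'_{i,t}(m)\ge1/2$. Therefore $\mu_t$ exists, and
$$\frac{n_t}{t}\le\mu_t\le\frac{4n_t}{(1-\omega)t}\le\frac{P_t}{4}.$$
Moreover,
$$n_t\le\sum_{i\le t+1}\varphi_{i,t+1}(\mu_t)\le(n_{t+1}/n_t)^\eta n_t+\mu_t\le n_t+\tfrac34P_t.$$
When (13) also holds at $t+1$, the derivative bounds give
$$t^{p-1}/C\le\mu_{t+1}-\mu_t\le Ct^{p-1}.\tag{14}$$

Suppose that in stage $t$, after $s$ visits, the UCB rule selects an action with count $m$. Its index is at most $Q^\star+(1+\epsilon_t)B_s/\sqrt m$. The index of action $i$ is at least $Q(a_i)+(1-\epsilon_t)B_s/\sqrt{N_i}$. Comparing them gives
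$$N_i\ge(1-4\epsilon_t)(s/n_t)^\eta\,\varphi_{i,t}(m)\quad\text{for every }i.\tag{15}$$
Sum over $i$ and use $\sum_iN_i=s\le(s/n_t)^\eta n_t$. This yields $\sum_i\varphi_{i,t}(m)\le n_t/(1-4\epsilon_t)$, so $m\le(1+C\epsilon_t)\mu_t$ by (13).

Since $\mu_t$ increases, every count in stage $t$ is at most $\mu_t+Ct^{p-2}$. Here $C$ absorbs the visits made before stage $t_*$. Every close action therefore has index at least $Q^\star+(1-C\epsilon_t)B_s/\sqrt{\mu_t}$. So action $i$ can be selected only when $N_i\le(1+C\epsilon_t)\varphi_{i,t}(\mu_t)$.

The quantity $\varphi_{i,t}(\mu_t)$ increases with $t$. At the end of stage $t$ we thus have $N_i\le\varphi_{i,t}(\mu_t)+Ct^{p-2}$ for every $i$. Both $N_i$ and $\varphi_{i,t}(\mu_t)$ sum to $n_t$, so
$$\sum_i|N_i-\varphi_{i,t}(\mu_t)|\le Ct^{p-1},\qquad|N_i-\mu_t|\le Ct^{p-1}\ \text{ for close actions}.\tag{16}$$

Let $t\ge t_0$, where $t_0>t_*$ is a large constant. By (14) and (16), the close actions older than $a_t$ receive at least $t^p/C-Ct^{p-1}>0$ visits in stage $t$. One of them is therefore selected with count at least $\mu_t/2$. By (15), every action ends the stage with $N_i\ge\varphi_{i,t}(\mu_t)/4$. Its estimation error is then at most
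$$E_t/\sqrt{N_i}\le\ell_t/8+2\epsilon_t\Delta(a_i).$$

Since $\Delta_t\le\ell_t/4$, the leader is close. The leader is unchanged if every action that is not close is instead scored on its first $\lceil\mu_t\rceil$ returns. By (14) and (16), these modified counts satisfy (1) for some $\Gamma$ independent of $c$.

#### Step 2: Coupling and Induction

Define a comparison search that copies VPW before stage $t_0$ and afterwards uses the modified counts. If any conclusion of Step 1 fails, it continues from the last valid stage with a common count proportional to $t^p$. Checking these conclusions requires at most $\Gamma t^p$ returns per action. After enlarging $\Gamma$, this is a balanced search. Use the same random draws for both searches while their leaders agree.

With probability at least $1-\xi$, the comparison search satisfies (11) and the conclusion of Theorem 2, and for all $t$ beyond a constant at least $\frac23(1-\omega)t$ of the actions with index in $(t/4,t]$ are Voronoi births. On this event we prove (13) by induction.

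Take a large constant $t_3$, and then choose $c_0$ so large that (12) holds and $\ell_{t_3}\ge4$. Then (13) is automatic up to stage $t_3$.

Let $t>t_3$, and suppose (13) holds at all earlier stages from $t_*$ on. By Step 1, the two searches have the same first $t$ actions. By Theorem 2, the parents of the Voronoi births with index in $(t/4,t]$ have gap at most $Ct^{25}\delta_t$. By (G4), all but $C\log t$ of these births also have gap at most $Ct^{25}\delta_t$, which is at most $\ell_t/4$. This proves (13) at stage $t$.

The searches therefore agree forever. After $n$ visits, the most recent leader of VPW has gap at most
$$Ct^{25-p/2}\le Cn^{-1/2+26\alpha}\le Cn^{-1/2+\eta}.\tag{17}$$

#### Step 3: Regret Bound

When the UCB rule selects action $i$ after $s$ visits in a stage $t\ge t_*$, its index is at least that of the best action. That index is at least $F_t$. Hence
$$\Delta(a_i)\le\Delta_t+2B_s/\sqrt{N_i}.$$
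Let $t(n)=O(n^\alpha)$ be the number of actions after $n$ visits. Sum over the visits, using (17) and the Cauchy–Schwarz inequality:
$$\mathrm{Reg}(n)\le C+t(n)+Cn^{1/2+26\alpha}+4B_n\sqrt{n\,t(n)}\le Cn^{1/2+\eta}.$$
By (11), the sum of the returns differs from $nQ^\star-\mathrm{Reg}(n)$ by at most $\sqrt{n\,t(n)\log(C_0n^2)}\le Cn^{1/2+\eta}$. This proves the claim about the average return and completes the proof. ∎

## References

[1] M. H. Lim, C. J. Tomlin and Z. N. Sunberg, "Voronoi progressive widening: Efficient online solvers for continuous state, action, and observation POMDPs," CDC, 2021. arXiv:2012.10140.

[2] A. Couëtoux, J.-B. Hoock, N. Sokolovska, O. Teytaud and N. Bonnard, "Continuous upper confidence trees," LION, 2011.

[3] D. Auger, A. Couëtoux and O. Teytaud, "Continuous upper confidence trees with polynomial exploration – consistency," ECML PKDD, 2013.

[4] B. Kim, K. Lee, S. Lim, L. P. Kaelbling and T. Lozano-Pérez, "Monte Carlo tree search in continuous spaces using Voronoi optimistic optimization with regret bounds," AAAI, 2020.

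[5] Z. N. Sunberg and M. J. Kochenderfer, "Online algorithms for POMDPs with continuous state, action, and observation spaces," ICAPS, 2018.

[6] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," COLT, 2013.

[7] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin and Z. N. Sunberg, "Optimality guarantees for particle belief approximation of POMDPs," JAIR, 2023.

[8] D. Kong and V. Indelman, "Finite-time analysis of MCTS in continuous POMDP planning," arXiv:2605.07703, 2026.

[9] D. Shah, Q. Xie and Z. Xu, "Nonasymptotic analysis of Monte Carlo tree search," Operations Research, 2022.

[10] S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári, "X-armed bandits," JMLR, 2011.

[11] J.-B. Grill, M. Valko and R. Munos, "Black-box optimization of noisy functions with unknown smoothness," NIPS, 2015.

[12] W. Mao, K. Zhang, Q. Xie and T. Başar, "POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis," NeurIPS, 2020.

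[13] M. Sambridge, "Geophysical inversion with a neighbourhood algorithm I: Searching a parameter space," Geophysical Journal International, 1999.

[14] Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," ACM TOMACS, 2013.

[15] D. V. Arnold and H.-G. Beyer, "Local performance of the (1+1)-ES in a noisy environment," IEEE Transactions on Evolutionary Computation, 2002.

[16] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," SIAM Journal on Discrete Mathematics, 1991.

[17] Y. Liang, E. Kim, J. A. Knoll, W. Thomason, Z. Kingston, L. E. Kavraki and H. Kurniawati, "Think fast and far: Long-horizon online POMDP planning via rapid state sampling," arXiv:2606.04355, 2026.
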